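# Completeness and Exact Separation of Generalised 2-Circulant Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaparis, Letchford and Mourtos enlarged the *2-circulant* inequalities for the max-cut problem to a family of *generalised 2-circulant* (G2C) inequalities. We ask whether anything is still missing from this family, and show that it is complete in two senses. First, the G2C and co-circuit inequalities describe the cut polytope of every 2-circulant of odd order. This leads to an excluded-minor characterisation of the G2C facets. Second, every inequality obtained from them by collapsing is implied by G2C and triangle inequalities. For points that satisfy the triangle inequalities, we obtain exact polynomial-time separation algorithms for both the 2-circulant and the G2C inequalities. For arbitrary points, we prove that exact separation of the 2-circulant inequalities is $\mathcal{NP}$-hard, as Poljak and Turzik conjectured in 1992.

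*Keywords:* max-cut problem, polyhedral combinatorics, separation, graph minors

## 1. Introduction

The *max-cut problem* asks for a cut of maximum weight in an edge-weighted graph $G$. Linear programming approaches to it rely on inequalities that are valid for the *cut polytope* $\mathrm{CUT}(G)$, the convex hull of the incidence vectors of the cuts. Many facets are known [7], but complete descriptions are rare. The main ones are for graphs with no $K_5$ minor [3] and graphs with no $K_{3,3}$ minor [4]. Others have been found by computer (e.g., [6]).

For $p\ge5$, the *2-circulant* $C_p^2$ has node set $\mathbb Z_p$, *outer* edges $\{i,i+1\}$ and *inner* edges $\{i,i+2\}$. Poljak & Turzik [16] found a facet supported on $C_p^2$ when $p\equiv1 \bmod 4$, the *2-circulant* (2C) inequality. Kaparis, Letchford & Mourtos [11] introduced the *generalised 2-circulant* (G2C) inequalities, which exist for every odd $p\ge5$. To separate them, they passed to a still larger family, in which nodes may be repeated.

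It is natural to ask where this process ends. Do 2-circulants support further facets? Does one gain anything by repeating nodes? We show that the answer to both questions is no.

- For odd $p\ge 5$, the co-circuit and G2C inequalities describe $\mathrm{CUT}(C_p^2)$. When $p\ge7$, these graphs have both $K_5$ and $K_{3,3}$ minors. It follows that, for the complete graph, the triangle and G2C inequalities are precisely the facets whose support has no minor isomorphic to the octahedron plus an edge. It also follows that they solve the max-cut problem exactly on a minor-closed class that strictly contains the classes in [3, 4].
- In the presence of the triangle inequalities, inequalities with repeated nodes are redundant. Hence, for points satisfying the triangle inequalities, the 2C and G2C inequalities can each be separated exactly in $O(n^5)$ time, where $n$ is the number of nodes.

We also show that, without the assumption on the triangle inequalities, exact separation of the 2C inequalities is strongly $\mathcal{NP}$-hard. Thus, the conjecture to this effect in [16] is true, but the hardness disappears at the points that a cutting-plane algorithm normally needs to separate. Along the way, we explain why two algorithms tested in [11] always gave the same bound.

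Section 2 collects the earlier results that we need. Collapsing is treated in Section 3, the complete description in Section 4, and separation in Section 5.

We write $V_n=\{1,\dots,n\}$, and $\mathrm{CUT}_n$ for $\mathrm{CUT}(K_n)$. For a vector $w$ and an edge set $F$, we let $w(F)=\sum_{e\in F}w_e$, and $\chi^F$ denotes the incidence vector of $F$. The *support* of an inequality is the graph formed by the edges with non-zero coefficient. Symmetric difference is denoted by $\triangle$, and $\langle k\rangle\in\{0,1\}$ is the parity of an integer $k$.

## 2. Literature Review

### 2.1. The cut polytope

The polytope $\mathrm{CUT}(G)$ is full-dimensional. For each circuit $C$ of $G$ and each $D\subseteq C$ with $|D|$ odd, it satisfies the *co-circuit* inequality
$$\sum_{e\in D}(1-x_e)+\sum_{e\in C\setminus D}x_e\ \ge\ 1. \tag{1}$$
Those with $|C|=3$ are the *triangle* inequalities. We let $\mathrm{MET}_n$ be the set of points in $[0,1]^{E(K_n)}$ that satisfy the triangle inequalities. Such points satisfy all inequalities (1). Barahona & Mahjoub [3] proved that (1) and the bounds $0\le x_e\le1$ describe $\mathrm{CUT}(G)$ if and only if $G$ has no $K_5$ minor.

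We call $G$ a *clique-sum* of $G_1$ and $G_2$ if $G=G_1\cup G_2$ and $G_1\cap G_2$ is a complete graph on at most three nodes. Barahona [1] showed that, in this case, a point lies in $\mathrm{CUT}(G)$ if and only if its restrictions lie in $\mathrm{CUT}(G_1)$ and $\mathrm{CUT}(G_2)$. Chimani et al. [4] applied this to graphs with no $K_{3,3}$ minor, which are subgraphs of repeated clique-sums of planar graphs and copies of $K_5$.

### 2.2. Switching, collapsing and 2-circulants

*Switching* an inequality on a cut means replacing $x_e$ by $1-x_e$ for each edge $e$ in the cut [3]. *Collapsing* means identifying nodes, with the convention $x_{ii}=0$ [5]. Both operations preserve validity.

Let $v_1,\dots,v_p$ be distinct nodes, with $p\ge5$ odd and indices modulo $p$. The following inequalities define facets of $\mathrm{CUT}_n$ [11, 16]:
$$\sum_{i=1}^p x(v_i,v_{i+1})+\sum_{i=1}^p x(v_i,v_{i+2})\le 3(p-1)/2\qquad(p\equiv1 \bmod 4), \tag{2}$$
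$$-\sum_{i=1}^p x(v_i,v_{i+1})+\sum_{i=1}^p x(v_i,v_{i+2})\le (p-3)/2\qquad(p\equiv3 \bmod 4). \tag{3}$$
The inequalities (2) are the 2C inequalities, and their switchings are the S2C inequalities. The G2C inequalities are the switchings of (2) and (3); see [11, Subsection 3.2]. Closing these three families under collapsing gives the *extended* families E2C, ES2C and EG2C.

We will need two facts about minors. Let $\mathrm{Oct}^+$ be the simple graph obtained by adding an edge to the octahedron. Maharry [15] proved that every 4-connected graph with no $\mathrm{Oct}^+$ minor is either planar or equal to $C_p^2$ for some odd $p$. Conversely, for odd $p$, the graph $C_p^2$ does not even have the octahedron as a minor (see [8]).

### 2.3. Separation

By *exact* separation for a family, we mean finding a violated inequality *in that family*, or proving that there is none. Poljak & Turzik [16] conjectured that separation is $\mathcal{NP}$-hard for the 2C inequalities, and the conjecture is listed as open in [11]. The polynomial-time algorithms in [10, 11, 13, 14] work with larger families. In particular, given a point in $\mathrm{MET}_n$, those in [10] and [11] separate over the ES2C and EG2C inequalities, respectively, in $O(n^5)$ time.

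## 3. No More Strength from Collapsing

In Subsection 3.1, we write all six families in a single form. In Subsection 3.2, we show how to remove repeated nodes.

### 3.1. Strips

We use the antipodal extension of a point (cf. [7]). A *literal* is an integer $\pm i$ with $i\in V_n$. For nodes $i$ and $j$, possibly equal, we set
$$x(i,j)=x(-i,-j)=x_{ij},\qquad x(i,-j)=x(-i,j)=1-x_{ij}.$$
For literals $a$ and $b$, we write $y(a,b)=1-x(a,b)=x(a,-b)$.

**Lemma 1.** *If $x\in\mathrm{MET}_n$ and $t_0,\dots,t_k$ are literals, then*
$$\sum_{i=1}^k y(t_{i-1},t_i)\ \ge\ y\big(t_0,(-1)^{k+1}t_k\big).$$
*In particular, the sum is at least 1 if $t_k=(-1)^{k+1}t_0$.*

*Proof.* The triangle inequalities and bounds give $x(a,c)\le x(a,b)+x(b,c)$ for all literals $a,b,c$. Apply this along the sequence $t_0,-t_1,t_2,\dots,(-1)^kt_k$. □

We call a walk *frustrated* if $t_k=(-1)^{k+1}t_0$. Every triangle $a,b,c,a$ is frustrated.

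**Definition 1.** *For odd $p\ge1$, let $\sigma_p=(-1)^{(p-1)/2}$. A "strip" of length $p$ is a sequence of literals $u=(u_i)_{i\in\mathbb Z}$ with $u_{i+p}=\sigma_pu_i$ for all $i$. It is "proper" if $|u_1|,\dots,|u_p|$ are distinct, and "positive" if all $u_i$ are positive.*

With each strip we associate the inequality
$$\sum_{i=1}^p\big(x(u_{i-1},u_i)+x(u_{i-2},u_i)\big)\le 3(p-1)/2. \tag{4}$$
Its slack is
$$s(u)=\sum_{i=1}^p\big(y(u_{i-1},u_i)+y(u_{i-2},u_i)\big)-(p+3)/2. \tag{5}$$
The summands have period $p$, so indices may be shifted freely. For $p=1$ and $p=3$, the slack is identically zero.

Taking $u_i=v_i$ gives (2), and taking $u_i=(-1)^iv_i$ gives (3). Negating all literals on a node amounts to switching. So, for $p\ge5$, proper strips give exactly the G2C inequalities. Those with $p\equiv1\bmod 4$ give the S2C inequalities, and the positive ones give the 2C inequalities. The extended families are obtained by dropping the word "proper".

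**Proposition 1.** *The ES2C and EG2C inequalities coincide.*

*Proof.* Given a strip $u$ of length $p$, let $u'$ be the strip of length $p+2$ with
$$(u'_1,\dots,u'_{p+2})=(u_1,\dots,u_p,-u_{p-1},-u_p).$$
Since $\sigma_{p+2}=-\sigma_p$, we have $u'_0=u_0$ and $u'_{-1}=u_{-1}$. The first $p$ summands of (4) are therefore unchanged. The two new ones add up to
$$x(u_p,-u_{p-1})+x(u_{p-1},-u_{p-1})+x(-u_{p-1},-u_p)+x(u_p,-u_p)=3.$$
The right-hand side also increases by 3, so $u$ and $u'$ give the same inequality. One of the two lengths is congruent to 1 mod 4. □

This corrects the remark in [11] that all inclusions in the hierarchy given there are strict. It also explains why the ES2C and EG2C bounds in [11] agreed on all 60 test instances.

### 3.2. Removing repeated nodes

**Lemma 2.** *Let $x\in\mathrm{MET}_n$, and let $u$ be a strip that is not proper and has $s(u)<0$. Then deleting a block of consecutive literals from each period yields a shorter strip $u'$ with $s(u')\le s(u)$. If $u$ is positive, so is $u'$.*

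*Proof.* Some node occurs twice in a period. As $p$ is odd, one of the two cyclic distances between the occurrences is even. After a shift, we have $|u_0|=|u_{2m}|$ with $0<2m<p$. There are two cases.

Case 1: $u_{2m}=(-1)^{m+1}u_0$. The $2p$ terms in (5) correspond to the index pairs $(i,i+1)$ and $(i,i+2)$ for $i=-1,\dots,p-2$. We partition them into:

(a) the $(p-1)/2$ triangles on $u_i,u_{i+1},u_{i+2}$, for $i=-1,1,\dots,p-4$;

(b) the walk $u_0,u_2,\dots,u_{2m}$;

(c) the walk $u_{2m},u_{2m+2},\dots,u_{p-1},u_{p-2},u_p$.

The walk (b) is frustrated by assumption. The walk (c) has $k=(p-1)/2-m+2$ steps, and $(-1)^{k+1}u_{2m}=\sigma_pu_0=u_p$, so it is frustrated too. By Lemma 1, the sum in (5) is at least $(p-1)/2+2$. This gives $s(u)\ge0$, so the case cannot occur.

Case 2: $u_{2m}=(-1)^mu_0$. Let $q=p-2m$, and let $u'$ be the strip of length $q$ with $u'_i=u_{2m+i}$ for $i=1,\dots,q$. Since $\sigma_q=(-1)^m\sigma_p$, we have $u'_0=u_{2m}$ and $u'_{-1}=(-1)^mu_{-1}$. Hence the sum in (5) for $u'$ is obtained from the one for $u$ by:

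(a) removing the $m$ triangles on $u_i,u_{i+1},u_{i+2}$, for $i=0,2,\dots,2m-2$;

(b) replacing the walk $u_{-1},u_1,\dots,u_{2m+1}$, which has $m+1$ steps, with the single term $y\big(u_{-1},(-1)^mu_{2m+1}\big)$.

By Lemma 1, the sum decreases by at least $m$. The constant $(p+3)/2$ decreases by exactly $m$, and so $s(u')\le s(u)$. Finally, if $u$ is positive, then $m$ is even and $\sigma_q=\sigma_p=1$, so $u'$ is positive. □

**Theorem 1.** *Every EG2C inequality is implied by triangle and G2C inequalities. Every E2C inequality is implied by triangle and 2C inequalities.*

*Proof.* If $x\in\mathrm{MET}_n$ violates (4), apply Lemma 2 until the strip is proper. Its slack is still negative, so its length is at least 5. Positivity is preserved throughout. □

Thus, the new facets in [11] are exactly what collapsing adds to the triangle and S2C inequalities.

## 4. No More Facets from 2-Circulants

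Subsection 4.1 contains three lemmas, which yield the description of $\mathrm{CUT}(C_p^2)$ in Subsection 4.2. Consequences for other graphs are given in Subsection 4.3.

### 4.1. Three lemmas

Fix an odd $p\ge5$. In $C_p^2$, write $e_j=\{j,j+1\}$ and $f_j=\{j-1,j+1\}$, and let $T_j$ be the triangle $\{e_{j-1},e_j,f_j\}$. Let $O$ be the set of outer edges. For integers $i<j<i+p$, define
$$J_{ij}=\{f_i,e_i,e_{i+1},\dots,e_{j-1},f_j\}.$$
A set $I\subset\mathbb Z_p$ is *stable* if it has no two consecutive elements. For such a set, let $C_I$ be the circuit obtained from $O$ by replacing $e_{j-1}$ and $e_j$ with $f_j$, for each $j\in I$.

**Definition 2.** *Let $w$ be a vector of edge weights and let $\kappa\ge0$. The pair $(w,\kappa)$ is "admissible" if $w(O)\ge\kappa$ and $w(J_{ij})\ge\kappa\langle j-i\rangle$ whenever $i<j<i+p$. Its "defect" at $j$ is*
$$\delta_j=\kappa-w(O)-2w(f_j).$$

We will see that co-circuit inequalities deal with pairs that have no positive defect, and that one G2C inequality and one more co-circuit inequality suffice to remove a positive defect. The first lemma is a standard fact about vertex covers of odd circuits.

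**Lemma 3.** *Let $m,d\in\mathbb R^{\mathbb Z_p}$ satisfy $m_j\ge0$, $d_j\ge-1$ and $d_j+d_{j+1}\ge0$ for all $j$, and $\sum_jd_j\ge1$. Then there is a stable set $I$ with*
$$\sum_jd_jm_j\ \ge\ \sum_jm_j-2\sum_{j\in I}m_j.$$

*Proof.* The vector with components $c_j=(d_j+1)/2$ lies in the polyhedron defined by $c_j\ge0$, $c_j+c_{j+1}\ge1$ and $\sum_jc_j\ge(p+1)/2$.

At a vertex with no zero component, $p$ of the other $p+1$ constraints would be tight. The $p$ pair constraints cannot all be tight, so the sum constraint and $p-1$ pair constraints would be. This forces the components to alternate between 1 and 0, a contradiction. So every vertex lies on a face $c_j=0$. On such a face, the sum constraint is redundant and the remaining system is totally unimodular. Hence all vertices are integral.

Now take a vertex minimising $\sum_j c_jm_j$, and let $I$ be the set of its zero components. □

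**Lemma 4.** *Let $(w,\kappa)$ be admissible, with no positive defect. Let $\tilde x$ satisfy the triangle inequalities on every $T_j$. If $\kappa>0$, suppose also that $\tilde x(C_I)\ge1$ for every stable set $I$. Then $w^T\tilde x\ge\kappa$.*

*Proof.* Let $\omega=w(O)$. Define $W_j$ for $j\in\mathbb Z$ by $W_0=0$ and $W_{j+1}-W_j=w(e_j)$, and set
$$R_j=W_j+w(f_j),\qquad L_j=W_j-w(f_j).$$
We claim that
$$R_j-L_i\ge\kappa\langle j-i\rangle\qquad\text{for all } i<j. \tag{6}$$
For $j-i<p$, the left-hand side is $w(J_{ij})$. For $j-i=p$, the claim says that $\delta_i\le0$. The other cases follow because $R_{j+p}=R_j+\omega\ge R_j+\kappa$.

Now define
$$N_j=\max_{i\le j}\big\{L_i+\kappa\langle j+1-i\rangle\big\},\qquad D_j=N_j-N_{j-1}.$$
The maximum exists, since replacing $i$ by $i-2p$ does not increase the expression. We have $R_j\ge N_{j-1}$ by (6), and $L_j\le N_j-\kappa$ by taking $i=j$. The definition also gives $N_{j+1}\ge N_j-\kappa$, $N_{j+2}\ge N_j$ and $N_{j+p}=N_j+\omega$. So $D$ has period $p$, and
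$$D_j\ge-\kappa,\qquad D_j+D_{j+1}\ge0,\qquad \sum_{j=1}^pD_j=\omega\ge\kappa. \tag{7}$$

Let $a_j$ and $b_j$ be the components of $\tilde x$ on $e_j$ and $f_j$. By the triangle inequalities, the numbers
$$q_j=\frac{b_j+a_{j-1}-a_j}{2},\qquad r_j=\frac{b_j+a_j-a_{j-1}}{2},\qquad m_j=\frac{a_{j-1}+a_j-b_j}{2}$$
are non-negative. Note that $q_j+r_j=b_j$, $q_j-r_j=a_{j-1}-a_j$ and $m_j+r_j=a_j$. Using summation by parts in the first and last steps, we obtain
$$\begin{aligned}
w^T\tilde x&=\sum_{j=1}^p(R_jq_j-L_jr_j)+\omega a_0\\
&\ge\sum_{j=1}^p\big(N_{j-1}q_j-(N_j-\kappa)r_j\big)+\omega a_0\\
&=\sum_{j=1}^p(D_jm_j+\kappa r_j).
\end{aligned}$$
If $\kappa=0$, this is non-negative by (7). Otherwise, Lemma 3 applies with $d=D/\kappa$, and gives a stable set $I$ with
$$w^T\tilde x\ \ge\ \kappa\Big(\sum_{j=1}^pa_j-2\sum_{j\in I}m_j\Big)=\kappa\,\tilde x(C_I)\ \ge\ \kappa.\qquad\square$$

For the last lemma, we define two weight vectors. The vector $g$ is zero on the inner edges, and $g(e_j)=(-1)^j$ for $0\le j<p$. The vector $h$ is zero on the outer edges, $-1$ on $f_0$, and 1 on the other inner edges.

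**Lemma 5.** *Let $(w,\kappa)$ be admissible, with defect $\delta>0$ at $0$. Set*
$$\lambda=\min\{\kappa,\delta/2\},\qquad w'=w-\lambda g-(\delta/2)h,\qquad\kappa'=\kappa-\lambda.$$
*Then $(w',\kappa')$ is admissible and has no positive defect.*

*Proof.* For $0<i,j<p$, the vector $h$ sums to zero on each of $O$, $J_{0j}$ and $J_{ip}$, while
$$g(O)=1,\qquad g(J_{0j})=\langle j\rangle,\qquad g(J_{ip})=\langle p-i\rangle.$$
So $(w',\kappa')$ satisfies the admissibility conditions for these sets. Moreover, $w-\kappa g$ has a non-negative sum on each of them.

Any other set $J$ to be checked is either $J_{ij}$ with $0<i<j<p$, or $J_{i,j+p}$ with $0<j<i<p$. Setting $\eta=1$ in the first case and $\eta=0$ in the second, we have
$$\chi^J=\chi^{J_{0j}}+\chi^{J_{ip}}-2\chi^{\{f_0\}}-\eta\chi^O.$$
It follows that $g(J)\ge-1$, and that
$$w(J)-\kappa g(J)\ \ge\ -2w(f_0)-\big(w(O)-\kappa\big)=\delta.$$
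Since $h(J)=2$, we obtain $w'(J)\ge\kappa'g(J)$. Now, $g(J)$ has the same parity as $|J\cap O|$. So the condition for $J$ holds if $g(J)\ge0$ or $\kappa'=0$. In the remaining case, $g(J)=-1$ and $\lambda=\delta/2$. Then $w(J)\ge\kappa$, and $w'(J)\ge\kappa+\lambda-\delta=\kappa'$. Hence $(w',\kappa')$ is admissible.

Let $\delta'_j$ denote the new defects. Direct substitution gives $\delta'_0=0$. For $0<j<p$, exactly one of $j$ and $p-j$ is odd, so
$$w'(O)+2w'(f_0)+2w'(f_j)=w'(J_{0j})+w'(J_{jp})\ge\kappa'.$$
Adding $w'(O)\ge\kappa'$ yields $\delta'_0+\delta'_j\le0$. □

### 4.2. The complete description

**Theorem 2.** *For every odd $p\ge5$, the polytope $\mathrm{CUT}(C_p^2)$ is described by the co-circuit inequalities of $C_p^2$ and the $2^{p-1}$ G2C inequalities with $v_i=i$ for all $i$.*

*Proof.* Let $x$ satisfy these inequalities. Let $c$ be any weight vector, and let $c^*$ be the minimum weight of a cut. It suffices to show that $c^Tx\ge c^*$.

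Let $\mathcal Z$ be the family of edge sets that meet every $T_j$ in an even number of edges. It is closed under symmetric difference, and it contains $O$, the sets $J_{ij}$ and all cuts. Call a member *even* or *odd* according to its number of outer edges. A member is determined by its outer edges, so there are $2^{p-1}$ even members. These are therefore precisely the cuts.

We now switch on a member of $\mathcal Z$, as is done for binary matroids in [2]. Choose $Y\in\mathcal Z$ minimising $c(Y)$, and set $\kappa=c^*-c(Y)\ge0$. If $\kappa>0$, then $Y$ is odd. Put $w_e=-c_e$ and $\tilde x_e=1-x_e$ for $e\in Y$, and $w_e=c_e$ and $\tilde x_e=x_e$ otherwise. Then
$$c^Tx=c(Y)+w^T\tilde x,\qquad c(Y\triangle J)=c(Y)+w(J)\quad(J\in\mathcal Z).$$
The second equation shows that $(w,\kappa)$ is admissible. By the first, we must prove that $w^T\tilde x\ge\kappa$. We use four properties of $\tilde x$.

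(a) It satisfies the triangle inequalities on each $T_j$, because $|Y\cap T_j|$ is even.

(b) If $Y$ is odd, then $\tilde x(C_I)\ge1$ for each stable set $I$. Indeed, $|Y\cap C_I|$ is then odd, and this is (1) with $D=Y\cap C_I$.

(c) We have $h^T\tilde x\ge0$. Indeed, the inner edges form a circuit $C$, which is the symmetric difference of all the $T_j$. So $|Y\cap C|$ is even, and this is (1) with $D=(Y\cap C)\triangle\{f_0\}$.

(d) If $Y$ is odd, then $(g+h)^T\tilde x\ge1$, because this is a G2C inequality. Any two odd members of $\mathcal Z$ differ by a cut, so it is enough to verify this for one choice of $Y$. If $p\equiv1\bmod4$, take $\{f_1,\dots,f_{p-1}\}\cup\{e_0,e_2,\dots,e_{p-1}\}$, which gives (2). If $p\equiv3\bmod4$, take $\{f_1,\dots,f_{p-1}\}\cup\{e_1,e_3,\dots,e_{p-2}\}$, which gives (3).

If $(w,\kappa)$ has no positive defect, then (a), (b) and Lemma 4 finish the proof. Otherwise, by rotational symmetry, we may assume that the defect $\delta$ at $0$ is positive. With the notation of Lemma 5,
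$$w^T\tilde x=(w')^T\tilde x+\lambda\,(g+h)^T\tilde x+(\delta/2-\lambda)\,h^T\tilde x.$$
Note that $Y$ is odd whenever $\kappa'>0$ or $\lambda>0$. So, by Lemma 4, (d) and (c), the three terms are at least $\kappa'$, $\lambda$ and $0$, respectively. Their sum is at least $\kappa$. □

### 4.3. Consequences for other graphs

By [3], the triangle inequalities are the only facets of $\mathrm{CUT}_n$ whose support has no $K_5$ minor. The G2C inequalities have a characterisation of the same kind.

**Theorem 3.** *Let $n\ge3$. A facet-defining inequality for $\mathrm{CUT}_n$ is a multiple of a triangle or G2C inequality if and only if its support has no $\mathrm{Oct}^+$ minor.*

*Proof.* The "only if" part follows from Subsection 2.2. For the converse, let $G$ be the support. Recall that, if a facet-defining inequality is a sum of valid inequalities, then each summand is a multiple of it. If $G$ is planar, the inequality is implied by triangle inequalities [3], and is therefore a multiple of one. So assume that $G$ is not planar.

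Suppose that $G$ is not 4-connected. Then its node set is the union of two proper subsets $U_1$ and $U_2$, with $|U_1\cap U_2|\le3$, such that every edge lies within one of them. Apply Barahona's theorem to the complete graphs on $U_1$ and $U_2$. It shows that our inequality is the sum of a valid inequality on $U_1$ and a valid inequality on $U_2$. Neither can have support $G$, a contradiction.

By Maharry's theorem, $G=C_p^2$ with $p$ odd. By Theorem 2, the inequality is a multiple of a co-circuit or G2C inequality. The former is impossible, since $G$ is not a circuit. □

Now let $P_n$ be the set of points in $\mathrm{MET}_n$ that satisfy all G2C inequalities. Call a graph $G$ on $V_n$ *G2C-perfect* if the projection of $P_n$ onto the edges of $G$ is $\mathrm{CUT}(G)$. Equivalently, optimising over $P_n$ gives the maximum cut weight in $G$ for all real edge weights.

**Theorem 4.** *The class of G2C-perfect graphs is closed under taking minors and clique-sums. It contains every graph with no $K_5$ minor, and every graph that can be drawn in the Möbius band without crossings and with all nodes on the boundary.*

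*Proof.* Closure under clique-sums follows from [1], and the statement about $K_5$ from [3]. Closure under edge deletion is immediate.

Suppose that $G$ is G2C-perfect, and that $G'$ arises by contracting an edge $\{i,n\}$. Extend a given $x\in P_{n-1}$ to a point $\hat x\in\mathrm{MET}_n$ by making node $n$ a copy of node $i$, with $\hat x_{in}=0$. A G2C inequality for $\hat x$ is an EG2C inequality for $x$, so $\hat x\in P_n$ by Theorem 1. The projection of $\hat x$ is thus a convex combination of cuts of $G$, none of which contains $\{i,n\}$. Hence $x$ projects into $\mathrm{CUT}(G')$. The same extension deals with the deletion of node $n$.

Finally, consider a graph drawn in the Möbius band as stated. Add the boundary as a circuit, and split each node into a path along it. This shows that the graph is a minor of one consisting of the boundary circuit and $r$ pairwise disjoint chords. We treat such graphs by induction on $r$.

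If some chord separates the band, then one part is a disc and the other is a Möbius band. The graph is then a clique-sum of a planar graph and a graph of the same kind with fewer chords.

Otherwise, cutting along any chord leaves a disc, in which every other chord joins the two pieces of the old boundary. So the ends of any two chords alternate along the boundary. If $r\le2$, the graph is planar. If not, it is a subdivision of the Möbius ladder with $r$ rungs. This ladder is a minor of $C_{2r+1}^2$: keep the inner edges and the edges $\{2i-1,2i\}$ for $i=1,\dots,r$, and contract an edge at node $0$. It is therefore G2C-perfect by Theorem 2. Subdividing an edge amounts to a clique-sum with a triangle, followed by an edge deletion, which completes the induction. □

Since $K_5=C_5^2$, the class contains all graphs with no $K_{3,3}$ minor. By Maharry's theorem, it also contains all 4-connected graphs with no $\mathrm{Oct}^+$ minor.

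## 5. The Complexity of Exact Separation

For literals $a,b,c$, define
$$\Delta(a,b,c)=\big(2-x(a,b)-x(b,c)-x(a,c)\big)+\big(1-x(a,c)\big).$$
This is the slack of a weakened triangle inequality in the sense of [11]. Both brackets are non-negative when $x\in\mathrm{MET}_n$. For every strip $u$ of length $p$, we have
$$\sum_{i=1}^p\Delta(u_i,u_{i+1},u_{i+2})=3+2s(u). \tag{8}$$

**Theorem 5.** *For points in $\mathrm{MET}_n$, the exact separation problems for the 2C inequalities and for the G2C inequalities can each be solved in $O(n^5)$ time.*

*Proof.* The first step is the shortest-path method of [10, 11]. Form a digraph with a node $(a,b,k)$ for all literals $a,b$ and all $k\in\mathbb Z_4$. Include an arc of weight $\Delta(a,b,c)$ from $(a,b,k)$ to $(b,c,k+1)$. Strips correspond to walks from a node $(a,b,0)$ to either $(a,b,1)$ or $(-a,-b,3)$. For positive strips, we keep only the positive literals.

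By (8), a strip is violated if and only if its walk has weight less than 3. There are $O(n^2)$ nodes and $O(n^3)$ arcs. So $O(n^2)$ calls of Dijkstra's algorithm [9] either find a violated strip of length $O(n^2)$ or show that no strip is violated, in $O(n^5)$ time overall.

If a strip is found, we apply Lemma 2 until it is proper. This takes $O(n^2)$ steps, each needing $O(n^2)$ time. The result is a violated G2C inequality, which is a 2C inequality if the strip was positive. □

For the 2C inequalities, the assumption in Theorem 5 cannot be dropped, unless $\mathcal P=\mathcal{NP}$. It cannot even be replaced by the *odd circuit* inequalities, that is, the inequalities (1) with $D=C$.

**Theorem 6.** *It is strongly $\mathcal{NP}$-complete to decide whether a rational point in $[0,1]^{E(K_n)}$ violates a 2C inequality, even if the point satisfies all odd circuit inequalities.*

*Proof.* Membership in $\mathcal{NP}$ is clear. Let $H$ be a bipartite graph with $k\ge3$ nodes, whose colour classes satisfy $|A^+|=|A^-|+1$. Deciding whether $H$ has a Hamiltonian path is $\mathcal{NP}$-complete. Indeed, the Hamiltonian circuit problem is $\mathcal{NP}$-complete for bipartite graphs with equal colour classes [12], and one can duplicate a node and attach a pendant node to each of its two copies.

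*Construction.* Let $A=A^+\cup A^-$ and $B=\{b_1,\dots,b_k\}$. Our node set is $A\cup B\cup\{\alpha,\beta,\gamma\}$, so that $n=2k+3\equiv1\bmod4$. Map the nodes to literals of $K_5$ by
$$\varphi(\alpha)=1,\quad\varphi(\beta)=2,\quad\varphi(\gamma)=3,\quad\varphi(a)=\pm4\ \ (a\in A^\pm),\quad\varphi(b_i)=(-1)^{i-1}5.$$
Let $\xi^\theta$ be the point on $K_5$ with all components equal to $\theta$, and put $x^\theta_{ij}=\xi^\theta(\varphi(i),\varphi(j))$. Then $x^\theta\in\mathrm{MET}_n$ for $0\le\theta\le2/3$.

Let $\Gamma$ consist of the following edges:

- the edges of $H$ and of the path $b_1,\dots,b_k$;
- all edges with exactly one end in $A$;
- the triangle on $\alpha,\beta,\gamma$;
- the edges $\{\gamma,b_1\}$, $\{\alpha,b_k\}$ and $\{\beta,b_k\}$.

Fix $\theta=3/5+1/(20n)$. Define $x^*_e=x^\theta_e$ for $e\in\Gamma$, and $x^*_e=0$ otherwise. Since $0\le x^*\le x^\theta$, the point $x^*$ satisfies the odd circuit inequalities. We show that it violates a 2C inequality if and only if $H$ has a Hamiltonian path.

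*From a path to a violated inequality.* A Hamiltonian path $a_1,\dots,a_k$ must start in $A^+$. The 2-circulant on
$$\alpha,\beta,\gamma,a_1,b_1,a_2,b_2,\dots,a_k,b_k$$
uses only edges of $\Gamma$. Its image under $\varphi$ arises from the strip $1,2,3,4,5$ by repeating the operation in Proposition 1. Its slack at $x^*$ is therefore $6-10\theta<0$.

*From a violated inequality to a path.* Let $u$ be a proper positive strip, of length $p\le n$, that is violated by $x^*$. Then it is violated by $x^\theta$. Its slack at $x^{3/5}$ equals the slack of the strip $\varphi(u)$ at $\xi^{3/5}$. The latter point is the barycentre of the ten cuts on the facet $\sum_e\xi_e\le6$ of $\mathrm{CUT}_5$. So this slack is a non-negative integer multiple of $1/5$.

Passing from $x^{3/5}$ to $x^\theta$ changes the slack by at most $2p/(20n)\le1/10$. Hence the slack is zero at $x^{3/5}$, and at least $-1/10$ at $x^\theta$. All non-zero components of $x^\theta$ exceed $1/10$, so:

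(i) every edge $\{i,j\}$ of the 2-circulant with $\varphi(i)\ne\varphi(j)$ belongs to $\Gamma$.

The inequality of $\varphi(u)$ is valid for $\mathrm{CUT}_5$, tight at $\xi^{3/5}$ and violated by $\xi^\theta$. It is thus a positive multiple of $\sum_e\xi_e\le6$, and all ten of its coefficients are positive. Every node of a 2-circulant has degree four, so:

(ii) each of $\alpha,\beta,\gamma$ lies on $u$, and $\varphi$ maps its four neighbours to the four other positive literals.

No node of $B$ is adjacent in $\Gamma$ to both $\alpha$ and $\gamma$. So $p\ne5$, and hence $p\ge9$. The only triangles in $C_p^2$ are then formed by three consecutive nodes. A period of $u$ therefore consists of $\alpha,\beta,\gamma$ in some order, followed by nodes $z_1,\dots,z_{p-3}$ of $A\cup B$.

Now evaluate (8) at $x^{3/5}$, where the right-hand side is 3. Five consecutive triples meet $\{\alpha,\beta,\gamma\}$. By (ii), each is mapped to three distinct positive literals, and so contributes $3/5$. All other triples must contribute zero. This forces $x^{3/5}(z_i,z_{i+2})=1$, that is, $\varphi(z_{i+2})=-\varphi(z_i)$, for $i=1,\dots,p-5$.

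By (i) and (ii), the sequences $z_1,z_3,\dots,z_{p-4}$ and $z_2,z_4,\dots,z_{p-3}$ are paths in $\Gamma$, one within $A$ and the other within $B$. Each has $(p-3)/2\ge3$ nodes. Both ends of the path in $B$ are adjacent to a node of $\{\alpha,\beta,\gamma\}$, so they are $b_1$ and $b_k$ by (i). Hence $(p-3)/2=k$, and the path in $A$ is a Hamiltonian path of $H$. □

We close with two questions that we have not resolved. First, can the S2C inequalities be separated exactly in polynomial time over $\mathrm{MET}_n$? Lemma 2 does not settle this, since it may change the length of a strip modulo 4. Second, what are the excluded minors for G2C-perfect graphs? The graph $K_6$ is not G2C-perfect, because $\mathrm{CUT}_6$ has facets supported on all six nodes [7]. On the other hand, by Theorem 4 and Ding's decomposition [8], only five specific graphs would have to be checked to show that every graph with no octahedron minor is G2C-perfect.

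## References

[1] F. Barahona (1983) The max-cut problem on graphs not contractible to $K_5$. *Oper. Res. Lett.*, 2, 107–111.

[2] F. Barahona & M. Grötschel (1986) On the cycle polytope of a binary matroid. *J. Combin. Theory Ser. B*, 40, 40–62.

[3] F. Barahona & A.R. Mahjoub (1986) On the cut polytope. *Math. Program.*, 36, 157–173.

[4] M. Chimani, M. Juhnke-Kubitzke, A. Nover & T. Römer (2019) Cut polytopes of minor-free graphs. arXiv:1903.01817.

[5] C. De Simone, M.M. Deza & M. Laurent (1994) Collapsing and lifting for the cut cone. *Discr. Math.*, 127, 105–130.

[6] M.M. Deza & M. Dutour Sikirić (2015) Enumeration of the facets of cut polytopes over some highly symmetric graphs. arXiv:1501.05407.

[7] M.M. Deza & M. Laurent (1997) *Geometry of Cuts and Metrics*. Berlin: Springer.

[8] G. Ding (2013) A characterization of graphs with no octahedron minor. *J. Graph Theory*, 74, 143–162.

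[9] M.L. Fredman & R.E. Tarjan (1987) Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM*, 34, 596–615.

[10] K. Kaparis & A.N. Letchford (2018) A note on the 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 46, 443–447.

[11] K. Kaparis, A.N. Letchford & I. Mourtos (2022) Generalised 2-circulant inequalities for the max-cut problem. *Oper. Res. Lett.*, 50, 122–128.

[12] M.S. Krishnamoorthy (1975) An NP-hard problem in bipartite graphs. *SIGACT News*, 7(1), 26.

[13] A.N. Letchford (2001) On disjunctive cuts for combinatorial optimization. *J. Combin. Optim.*, 5, 299–315.

[14] A.N. Letchford & M.M. Sørensen (2014) A new separation algorithm for the Boolean quadric and cut polytopes. *Discr. Optim.*, 14, 61–71.

[15] J. Maharry (2008) An excluded minor theorem for the Octahedron plus an edge. *J. Graph Theory*, 57, 124–130.

[16] S. Poljak & D. Turzik (1992) Max-cut in circulant graphs. *Discr. Math.*, 108, 379–392.
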